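\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Equilibrium Uniqueness\\ under Asymmetric Peer Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Friends who do more than we do and friends who do less need not exert the same
pull. \citet{HL} model this asymmetry as a network game and prove that it has a
unique Nash equilibrium when both conformity parameters exceed $-1/2$. Their
argument follows an implicit best response through a partition of the strategy
space into polyhedra. This paper proves the same result, under the same
assumption, with one inequality and one identity. Adding a multiple of an
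individual's own action to both sides of her first-order condition produces an
explicit mapping that is a contraction by the triangle inequality. That single
bound yields concavity of payoffs, existence, and uniqueness.
\end{abstract}

\section{Introduction}

People adjust their behavior toward that of their friends. Network models
usually explain this by a quadratic cost of being different, which does not
depend on who is ahead \citep{Blume,UZ}. \citet{HL}, henceforth HL, let the
cost have one coefficient, $\beta^l$, for friends below the individual and
another, $\beta^h$, for friends above her. Their main theoretical result
(Proposition~1) is that this game has exactly one Nash equilibrium whenever
$\beta^l,\beta^h>-1/2$. Their estimation and policy analysis build on it.

The obstacle is that an individual's own choice determines which of her friends
are above her, so her best response is implicit and has kinks. HL first prove
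three lemmas, on differentiability, on strict concavity, and on continuity of
the best response. They then divide the strategy space into polyhedral cells,
one for each classification of friends as higher or lower. They bound the slope
of the best response in each cell, extend the bound to the facets by
continuity, and sum it along a segment that crosses several cells.

In this paper, I replace the best response by an explicit mapping with the same
fixed points. By symmetry, one may take $\beta^h\ge\beta^l$. With network
weights $g_{ij}$ summing to one over $j$, the first-order condition of
individual $i$ can then be arranged as
\[
(1+\beta^h)\,y_i=\alpha_i+\sum_j g_{ij}
\big[\beta^l y_j+(\beta^h-\beta^l)\max\{y_i,y_j\}\big].
\]
The absolute values of the coefficients on the right add up to
$|\beta^l|+\beta^h-\beta^l$, which is less than $1+\beta^h$ exactly when
$\beta^l>-1/2$. The system therefore defines a contraction. The same bound
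shows that marginal utility is strictly decreasing, so the solution of the
system is an equilibrium. The argument never sorts or classifies friends. It
needs no cells, no limits at their boundaries, and no separate study of
concavity or of the best response. Beyond elementary calculus, it uses only
Banach's fixed-point theorem.

This paper relates to the literature on friend-by-friend comparisons in
networks \citep[e.g.,][]{IKMS}. The model and the results are those of HL, and
theirs is the only earlier proof for this game that I know of. The nearest
model is that of \citet{AEGL}, who show that best responses contract in the
supremum norm on a bounded set of actions. Their comparison costs are convex
and apply only to friends who are ahead, which excludes both downward
comparisons and the negative coefficients allowed here. General uniqueness
criteria for network games, based on variational inequalities, are developed by
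\citet{PO}.

The method also has antecedents. The mapping used here is a damped, or
forward-step, iteration of the first-order conditions. This is a classical
device; \citet{CDM}, for example, use a small step of this kind to prove
uniqueness in a public goods game. For the supremum norm,
\citet[Theorem~2]{JDPB} and \citet[Lemma~19]{DJPB} give a general rule for the
step size, and the step taken here agrees with it. Their results could also be
applied to this game. They work through logarithmic norms of Jacobians and, for
nonsmooth mappings, through almost-everywhere differentiability. What I add is
the observation that, in the game of HL, this step has the closed form
displayed above, which makes that machinery unnecessary. The remaining
estimate, that a maximum moves no more than its arguments do, is familiar from
discounted dynamic programming \citep{Shapley,Blackwell}.

Section~\ref{sec:micro} describes the game and states the results, and
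Section~\ref{sec:conclusion} offers a closing remark. Complete proofs are in
Appendix~\ref{app:proofs}.

\section{Microfoundations}\label{sec:micro}

There are $n\ge2$ individuals. Individual $i$ has productivity
$\alpha_i\in\mathbb R$, chooses an action $y_i\in\mathbb R$, and places a
weight $g_{ij}\ge0$ on each $j\ne i$, with $\sum_{j\ne i}g_{ij}\le1$. Links may
be directed and weighted. This covers the row-normalized networks of HL, in
which the sum is one for an individual with friends and zero for an isolated
individual.

\subsection{Asymmetric Preferences}

At the profile $\mathbf y=(y_1,\dots,y_n)'$, individual $i$ receives
\begin{equation}\label{eq:utility}
U_i(\mathbf y)=\alpha_iy_i-\frac{y_i^2}{2}
-\frac{\beta^l}{2}\sum_{j\ne i:\,y_j\le y_i}g_{ij}(y_i-y_j)^2
-\frac{\beta^h}{2}\sum_{j\ne i:\,y_j>y_i}g_{ij}(y_i-y_j)^2 .
\end{equation}
As in HL, a Nash equilibrium is a profile $\mathbf y\in\mathbb R^n$ at which
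each $y_i$ maximizes $U_i$ given the other actions $\mathbf y_{-i}$. Either
coefficient may be negative, subject to their lower bound.

\begin{assumption}\label{as:beta}
$\min\{\beta^l,\beta^h\}>-1/2$.
\end{assumption}

Payoffs do not involve the diagonal weights, so I am free to set
$g_{ii}=1-\sum_{j\ne i}g_{ij}\ge0$. From now on, sums run over all $j$, and
$\sum_jg_{ij}=1$ for every $i$. Isolated individuals thus need no separate
treatment.

\subsection{Equilibrium}

Write $t_+=\max\{t,0\}$, $\bar y_i=\sum_jg_{ij}y_j$, and
$\check y_i=\sum_jg_{ij}(y_j-y_i)_+$.

\begin{proposition}[HL, Proposition 1]\label{prop:eq}
Suppose that Assumption~\ref{as:beta} holds. Then there is exactly one Nash
equilibrium, and it is the only solution of the system
\begin{equation}\label{eq:system}
y_i=\frac{\alpha_i+\beta^l\bar y_i+(\beta^h-\beta^l)\check y_i}{1+\beta^l},
\qquad i=1,\dots,n.
\end{equation}
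\end{proposition}

In a row-normalized network, \eqref{eq:system} is Equation~(5) of HL when $i$
has friends, and it reduces to $y_i=\alpha_i$ when $i$ is
isolated.\footnote{Unnormalized networks are covered by rescaling. If
$\sum_{j\ne i}g_{ij}\le r$ for all $i$, with $r>0$, then dividing the weights
by $r$ and multiplying both coefficients by $r$ leaves payoffs unchanged. The
equilibrium therefore exists and is unique when
$\min\{\beta^l,\beta^h\}>-1/(2r)$.}

Appendix~\ref{app:eq} contains the proof. To see the idea, note that the
right-hand side of \eqref{eq:system} need not be a contraction. If
$\beta^l=0$, $\beta^h=1$, and $j$ is the only friend of $i$, the equation reads
$y_i=\alpha_i+(y_j-y_i)_+$, and its right-hand side has Lipschitz constant $2$
in the supremum norm. Adding $y_i$ to both sides and halving gives
$y_i=(\alpha_i+\max\{y_i,y_j\})/2$, for which the constant is $1/2$. In
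general, when $\beta^h\ge\beta^l$, one clears the denominator in
\eqref{eq:system} and adds $(\beta^h-\beta^l)y_i$ to both sides.

The strict inequality in Assumption~\ref{as:beta} cannot be replaced by a weak
one. For two mutual friends with $\beta^l=\beta^h=-1/2$, the first-order
conditions are $y_1+y_2=2\alpha_1$ and $y_1+y_2=2\alpha_2$, so there is no
equilibrium if $\alpha_1\ne\alpha_2$.

\subsection{Best Responses}

In the course of their proof, HL show that best responses contract at an
explicit rate. Proposition~\ref{prop:eq} no longer depends on this fact, but
the same mapping recovers it with the same constant (see
Appendix~\ref{app:br}). Let $\|\mathbf a\|_\infty=\max_j|a_j|$.

\begin{proposition}[HL, Appendix A.1]\label{prop:br}
Suppose that Assumption~\ref{as:beta} holds. Then each individual $i$ has a
unique best response $b_i(\mathbf y_{-i})$ to every $\mathbf y_{-i}$, and
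\[
|b_i(\mathbf y_{-i})-b_i(\tilde{\mathbf y}_{-i})|
\le\mu\,\|\mathbf y_{-i}-\tilde{\mathbf y}_{-i}\|_\infty,
\qquad
\mu=\max_{k\in\{l,h\}}\frac{|\beta^k|}{1+\beta^k}<1 .
\]
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

A friend's status as higher or lower changes abruptly, but it enters the
equilibrium conditions only through $\max\{y_i,y_j\}$, which does not. Once the
conditions are written in these terms, the asymmetric game is solved by the
same contraction argument as the linear-in-means model, over the whole
parameter range considered by HL.

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{app:proofs}

I use Banach's fixed-point theorem in the following form: a mapping from
$\mathbb R^m$ to itself that is Lipschitz for $\|\cdot\|_\infty$ with a
constant less than one has exactly one fixed point.

\subsection{Proof of Proposition \ref{prop:eq}}\label{app:eq}

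Let $\delta=\beta^h-\beta^l$. The payoff \eqref{eq:utility} equals
\[
U_i(\mathbf y)=\alpha_iy_i-\frac{y_i^2}{2}
-\frac12\sum_jg_{ij}\big[\beta^l(y_j-y_i)^2+\delta\,(y_j-y_i)_+^2\big].
\]
The function $t\mapsto(t_+)^2$ has derivative $2t_+$ everywhere, including at
zero. Hence
\begin{equation}\label{eq:marginal}
\frac{\partial U_i}{\partial y_i}(\mathbf y)
=\alpha_i+\beta^l\bar y_i+\delta\check y_i-(1+\beta^l)y_i ,
\end{equation}
and \eqref{eq:system} is the system of first-order conditions. Changing the
signs of all actions and productivities while exchanging $\beta^l$ and
$\beta^h$ leaves \eqref{eq:utility} unchanged. This relabeling preserves both
equilibria and first-order conditions, so assume that $\delta\ge0$. Define
$T:\mathbb R^n\to\mathbb R^n$ by
\begin{equation}\label{eq:T}
T_i(\mathbf y)=
\frac{\alpha_i+\sum_jg_{ij}\big[\beta^ly_j+\delta\max\{y_i,y_j\}\big]}
{1+\beta^l+\delta}.
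\end{equation}

\paragraph{Step 1: {\normalfont $T$ is a contraction.}}
When $\mathbf y$ is replaced by $\tilde{\mathbf y}$, each of $y_j$ and
$\max\{y_i,y_j\}$ changes by at most $\|\mathbf y-\tilde{\mathbf y}\|_\infty$.
The weights are nonnegative and sum to one, so
\begin{equation}\label{eq:contraction}
|T_i(\mathbf y)-T_i(\tilde{\mathbf y})|
\le\lambda\,\|\mathbf y-\tilde{\mathbf y}\|_\infty,
\qquad
\lambda=\frac{|\beta^l|+\delta}{1+\beta^l+\delta}.
\end{equation}
Since $\beta^l>-1/2$, we have $|\beta^l|<1+\beta^l$ and thus $\lambda<1$. By
Banach's theorem, $T$ has exactly one fixed point.

\paragraph{Step 2: {\normalfont The fixed points of $T$ are the equilibria.}}
Substituting $\check y_i=\sum_jg_{ij}\max\{y_i,y_j\}-y_i$ into
\eqref{eq:marginal} gives
\begin{equation}\label{eq:identity}
\frac{\partial U_i}{\partial y_i}(\mathbf y)
=(1+\beta^h)\big(T_i(\mathbf y)-y_i\big).
\end{equation}
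By \eqref{eq:contraction}, raising $y_i$ alone by $s>0$ raises $T_i(\mathbf y)$
by at most $\lambda s<s$. The derivative \eqref{eq:identity} is therefore
strictly decreasing in $y_i$. It follows that $y_i$ is a best response if and
only if this derivative vanishes, that is, if and only if
$y_i=T_i(\mathbf y)$. The Nash equilibria, the solutions of \eqref{eq:system},
and the fixed points of $T$ thus coincide, and by Step~1 there is exactly one.
\qed

\subsection{Proof of Proposition \ref{prop:br}}\label{app:br}

The statement is unaffected by the relabeling above, so again let
$\delta\ge0$. By \eqref{eq:contraction}, $t\mapsto T_i(t,\mathbf y_{-i})$ is a
contraction of $\mathbb R$. By Step~2, its unique fixed point is the unique
best response $b_i(\mathbf y_{-i})$.

Complete the two profiles by setting $y_i=b_i(\mathbf y_{-i})$ and
$\tilde y_i=b_i(\tilde{\mathbf y}_{-i})$. Let
\[
d=|y_i-\tilde y_i|=|T_i(\mathbf y)-T_i(\tilde{\mathbf y})|
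\quad\text{and}\quad
D=\|\mathbf y_{-i}-\tilde{\mathbf y}_{-i}\|_\infty .
\]
Inequality \eqref{eq:contraction} gives $d\le\lambda\max\{d,D\}$, which forces
$d\le D$. Thus $|y_j-\tilde y_j|\le D$ for all $j$, including $j=i$. Because
$\delta\ge0$, the bracket in \eqref{eq:T} equals
$\max\{\beta^hy_j,\ \beta^ly_j+\delta y_i\}$. A maximum changes by no more than
the largest change in its arguments, so
\[
(1+\beta^l+\delta)\,d\le\max\big\{|\beta^h|D,\ |\beta^l|D+\delta d\big\}.
\]
Hence $(1+\beta^h)d\le|\beta^h|D$ or $(1+\beta^l)d\le|\beta^l|D$, and in either
case $d\le\mu D$. Finally, $\mu<1$ by Assumption~\ref{as:beta}. \qed

\end{document}
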